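# Relativization barriers for circuit lower bounds from quantum learning and for quantum time hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Arunachalam, Grilo, Gur, Oliveira and Sundaram (FOCS 2021) proved that non-trivial quantum learning of polynomial-size circuits implies $\mathsf{BQE}\not\subseteq\mathsf{SIZE}[n^k]$ for every $k$. We show that no relativizing argument gives this conclusion, even from a much stronger hypothesis. Relative to a classical oracle, all functions with polynomial-size quantum circuits are PAC-learnable in classical polynomial time, from random examples and under every distribution, while every language in $\mathsf{BQE}$ has classical circuits of size $O(n^6)$. A variant of this oracle shows that relativizing arguments cannot take their win-win proof beyond half-exponential size, even if the collapse supplied by its arithmetization step is granted for free.

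The same method gives a second classical oracle relative to which
$$\mathsf{BQP}=\mathsf{BPP}=\mathsf{BPTIME}[O(n)],$$
with unrestricted adaptive and superposition queries. The classical equality was claimed by Fortnow and Sipser in 1989 and retracted in 1997. The collapse extends to quantum time $t$ for every nondecreasing $t(n)\ge n^{\log n}$ whose fixed iterates are all eventually at most $2^n$. This essentially matches the hierarchy obtainable by padding.

The main tool is a simulation of bounded-error quantum query algorithms by deterministic decision trees. It applies on sets of oracles that are constrained to hold noisy encodings of computations about themselves.

## 1 Introduction

A learning algorithm for a circuit class detects structure in every function of the class. One may therefore hope to use it to construct a function that lacks this structure. For deterministic exact learners, a direct diagonalization succeeds [KKO13]. For randomized and quantum learners, different runs lead to different functions, and a lower bound needs a single one.

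Arunachalam, Grilo, Gur, Oliveira and Sundaram [AGGOS21] overcame this difficulty for quantum learners, extending the classical results of [FK09, OS17]. They traced the main obstacle to *inherently probabilistic* subroutines, whose output can be sampled but whose randomness cannot be fixed. Their proof is a win-win argument built on an arithmetized $\mathsf{PSPACE}$-complete language. It loses strength as the circuit size grows, as they note in their Section 3.3.

An older problem has the same shape. A universal machine can sample the output of a faster bounded-error machine. It cannot safely negate that output, since it does not know whether the simulated machine really has bounded error. It is unknown whether $\mathsf{BQP}$ is larger than quantum linear time, or whether $\mathsf{BPP}$ is larger than probabilistic linear time. Both problems lead to the following question.

> *Can a bounded-error machine diagonalize using a subroutine whose randomness it cannot fix?*

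We answer it negatively, in both settings, for proofs that relativize.

**Main result (Informal).** *Relative to one classical oracle, efficient learning of all small circuits coexists with fixed-polynomial-size circuits for $\mathsf{BQE}$. Relative to another, $\mathsf{BQP}$ equals probabilistic linear time.*

These are barrier results. We prove no new unrelativized lower bound, and we make no claim about algebrization [AW09].

### 1.1 Main results

Every oracle below is an ordinary set of strings. Circuits, learners and machines all have access to the whole oracle. Circuit size counts wires, and $\mathsf{BQE}=\mathsf{BQTIME}[2^{O(n)}]$.

**Learning.** Say that *circuits are learnable relative to $X$* if there is a classical randomized algorithm with the following guarantee. Let $f:\{0,1\}^n\to\{0,1\}$ be computed by a quantum $X$-oracle circuit of size $s$, and let $D$ be any distribution. Given $n$, $s$ and random examples $(x,f(x))$ with $x\sim D$, the algorithm runs in time $\mathrm{poly}(n,s)$. It outputs a deterministic $X$-oracle circuit whose expected error under $D$ is at most $1/10$. Boosting [Sch90] then gives polynomial-time PAC learning with any accuracy and confidence.

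**Theorem 1 (Learning without lower bounds).** *There is an oracle $X$ relative to which circuits are learnable and $\mathsf{BQE}^X\subseteq\mathsf{SIZE}^X[O(n^6)]$.*

By padding, $\mathsf{BQEXP}^X\subseteq\mathsf P^X/\mathrm{poly}$. Hence the main theorem of [AGGOS21] does not relativize, and neither do the corresponding theorems for randomized learners in [FK09, OS17].

**The win-win loss.** For a general size bound $s$, the argument of [AGGOS21] can be arranged in two steps. Suppose that circuits are learnable and $\mathsf{BQE}\subseteq\mathsf{SIZE}[s]$. Arithmetization first converts the circuits into fast uniform algorithms for bounded space. Diagonalization then gives a contradiction if, roughly, $s(s(n))\ll 2^n$. The next theorem shows that the second step has no substantially better relativizing replacement. In space-bounded classes, the query tape counts toward the space.

**Theorem 2 (Granting the collapse does not help).** *Let $h(n)\ge n$ be strictly increasing and time-constructible, and put $\varphi(\ell)=\max(\{0\}\cup\{m:h(m)\le\ell\})$. There is an oracle relative to which:*

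1. *circuits are learnable;*
2. *every language in $\mathsf{DSPACE}[O(n)]$ is decidable in deterministic time $O(h(O(n)))$;*
3. *every language in $\mathsf{BQE}$ has circuits of size $O\big((n+\varphi(2^{an}))^6\big)$, for a constant $a$ depending on the language.*

If $h(h(n))\ge 2^n$, then $\varphi(2^{an})\le h(an)$. Thus learnability, half-exponential circuits for $\mathsf{BQE}$, and the uniform collapse that the first step would derive from them can all hold in one relativized world.

**Time hierarchies.** Write $t^{(m)}$ for the $m$-fold composition of $t$ with itself.

**Theorem 3 (Quantum time without a hierarchy).** *Let $t(n)\ge n^{\log n}$ be nondecreasing. Suppose that, for every fixed $m$, we have $t^{(m)}(n)\le 2^n$ for all large $n$. There is an oracle $X$ such that, for every $m$,*
$$\mathsf{BQTIME}^X[t^{(m)}]\subseteq\mathsf{BPTIME}^X[O(n)].$$
*In particular, $\mathsf{BQP}^X=\mathsf{BPP}^X=\mathsf{BQTIME}^X[O(n)]=\mathsf{BPTIME}^X[O(n)]$.*

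The simulating machine uses no advice and makes one random query.

The growth condition is essentially necessary, by the padding argument of [KV87]. Suppose that $t$ is time-constructible and that some iterate of $t$ is eventually at least $2^n$. Padding the inclusion $\mathsf{BPTIME}[O(t)]\subseteq\mathsf{BPTIME}[O(n)]$ finitely many times gives $\mathsf{DTIME}[2^{2^n}]\subseteq\mathsf{BPTIME}[O(n)]\subseteq\mathsf E$. This is false relative to every oracle.

### 1.2 Techniques

#### 1.2.1 The standard approach

We implement an inherently probabilistic subroutine by a large block of oracle bits, most of which hold the desired answer. A random position gives this answer with high probability, but any particular position may be wrong.

To control bounded-error machines, one treats them one at a time, as in generic oracle constructions [BI87, FR99]. If some available oracle makes the machine accept an input with probability near $1/2$, we fix the relevant bits and discard the machine. Otherwise, the machine has bounded error on all available oracles. When these oracles form a subcube, the machine computes a total Boolean function. It then has a shallow decision tree [BBCMW01], whose answer we can preserve while encoding it elsewhere in the oracle.

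#### 1.2.2 The difficulty

Once the first machine has been encoded, the available oracles no longer form a subcube. The encoding must remain correct at all large lengths, so a later machine can be discarded only on oracles that respect it. That later machine is therefore entitled to a promise, and promise problems need not have shallow decision trees.

The promise is also self-referential. An encoded computation may read its own block, or blocks of much longer computations. Flipping one bit may force many entire blocks to change. In the learning application, a flip creates new easy functions, and the oracle must then learn those as well.

#### 1.2.3 Overview of the proof

We divide the oracle into *zones* whose string lengths grow geometrically. The requirement on a zone may depend on all lower zones and on a sparse set of other bits. We use two properties of these requirements.

* **Mixing.** An arbitrary mixture of two zone contents that each meet a requirement with error $\varepsilon$ meets it with error at most $2\varepsilon$.
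* **Flexibility.** Oracles that differ from a common oracle on small disjoint sets can be repaired simultaneously, so that no position is affected by too many of the differences.

We prove that a quantum algorithm with bounded error on all oracles meeting the requirements has small certificates. The proof is a downward induction over the zones and uses the hybrid argument of [BBBV97] twice per zone. The first use shows that a minimal way to change the answer is small. The second shows that there are few disjoint ways to change it.

Each zone multiplies the certificate size by a fixed factor, and a time-$T$ algorithm reaches only $\log T$ zones. In our applications the resulting decision trees have quasipolynomial overhead. They are shallow enough to define further requirements of the same kind, so the construction can continue with the next machine.

### 1.3 Directions and open problems

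The iterative win-win method of [CLORS23] passes half-exponential barriers by arithmetizing a computation that contains the classical tester itself. Theorem 2 does not exclude a quantum version of this method.

**Question 1.** Does a polynomial-time quantum learner for general circuits imply $\mathsf{BQE}\not\subseteq\mathsf{SIZE}[2^{n^\gamma}]$ for some $\gamma>0$?

Our proof relies on allowing two-sided error in every block.

**Question 2.** Is there an oracle relative to which $\mathsf{BQP}=\mathsf{ZPTIME}[O(n)]$?

### 1.4 Related work

Lower bounds from learning originate with Fortnow and Klivans [FK09]; see [GNO26] for a recent survey. Oracles giving small circuits to large classes are well known [Wil85, Hel86, BFT98, Aar06]. What is new in Theorem 1 is that fixed-polynomial-size circuits for exponential time coexist with a learner for all oracle circuits, including those that exploit the collapse.

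Hirahara, Lu and Ren [HLR23] study proofs that relativize to $\mathsf{PSPACE}$ oracles, and obtain near-maximum lower bounds with subexponential advice. Ren and Williams [RW26] use the iterative win-win method to prove a near-maximum lower bound for $\mathsf E^{\mathsf{prMA}}/1$.

Fortnow and Sipser [FS89] announced an oracle collapsing $\mathsf{BPP}$ to probabilistic linear time and later withdrew the proof [FS97]. The closest published result that we know is due to Rettinger and Verbeek [RV01], who treat classical machines with truth-table oracle access. These papers are sometimes cited for the unrestricted classical statement, but we know of no published proof of it, and of no earlier quantum version. Hierarchy theorems do hold with a little advice [Bar02, FSa04], and one bit suffices for quantum time as well [MP07].

Our simulation theorem adapts the block-sensitivity argument of Nisan [Nis91] and the passage from certificates to decision trees of [BI87]. The learner is based on Occam's razor [BEHW87].

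**Organization.** Section 2 introduces the framework. Section 3 derives Theorems 1–3 from the simulation theorem and two flexibility lemmas. Section 4 proves the lemmas, and Section 5 proves the simulation theorem.

## 2 Preliminaries

### 2.1 Basic definitions and notation

Logarithms have base two. We view an oracle as an assignment of bits to *positions*. We write $X\triangle W$ for the set of positions where $X$ and $W$ differ, and $X\oplus Y$ for $X$ with the positions in $Y$ flipped. Decision trees are finite and deterministic, and need not be efficiently constructible.

### 2.2 Quantum computation

A *machine* is a uniform family of quantum circuits over a fixed finite universal gate set, together with oracle gates $|y,b\rangle\mapsto|y,b\oplus X(y)\rangle$. There are countably many machines. A circuit of size $T$ makes at most $T$ queries, each of length at most $T$. The class $\mathsf{BQTIME}^X[t]$ consists of the languages decided with error at most $1/3$ by machines of size $O(t)$.

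A computation has *bounded error* on $X$ if its acceptance probability lies outside $(1/3,2/3)$. Its *answer* is then its more likely output.

**Lemma 2.1 (Hybrid argument [BBBV97]).** *For a $T$-query quantum algorithm and an oracle $X$, there are weights $w(y)\ge0$ on the positions that the algorithm can query, with $\sum_y w(y)\le T$, such that the following holds. For every oracle $W$, the acceptance probabilities on $X$ and $W$ differ by at most*
$$2\Big(T\sum_{y\in X\triangle W}w(y)\Big)^{1/2}.$$

### 2.3 Systems of requirements

Put
$$N_j=2^{2^j},\qquad H_j=2^{2^{j/2}}.$$
*Zones* are disjoint sets $Z_1,Z_2,\dots$, where every string in $Z_j$ has length between $2^j$ and $10\cdot 2^j$. Finitely many zones may be left empty. We identify an oracle with its contents on the zones. All other strings have value $0$, except in the proof of Theorem 2.

A *test* on $Z_j$ is a distribution on pairs $(y,b)\in Z_j\times\{0,1\}$ under which each position $y$ has probability at most $N_j^{-5}$. The *error* of $X$ on the test is $\Pr[X(y)\ne b]$.

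**Definition 2.2 (System).** A *system* $\mathcal S=(j_0,\sigma,(R_j)_{j\ge j_0})$ consists of:

* a partial assignment $\sigma$ that fixes all zones below $j_0$ and at most $N_{j_0}^4$ other positions;
* for each $j\ge j_0$, a decision tree $R_j$, called a *rule*, whose leaves are labelled by sets of tests on $Z_j$. The rule may query the zones below $j$ freely. On each path it queries at most $N_j^3$ other positions.

Let $\mathrm{err}_j(X)$ be the supremum of the errors of $X$ on the tests in $R_j(X)$, or $0$ if there are none. Define
$$K(\mathcal S,\varepsilon)=\{X:\ X\text{ extends }\sigma\text{, and }\mathrm{err}_j(X)\le\varepsilon\text{ for all }j\ge j_0\}.$$
Each $\mathrm{err}_j$ depends on finitely many bits, so this set is compact in the product topology.

Let $X$ extend $\sigma$, and let $j\ge j_0$. The *view* $V_j(X)$ is the restriction of $X$ to the domain of $\sigma$, the zones below $j$, and the positions queried on $X$ by $R_{j_0},\dots,R_j$. It fixes at most $2N_j^5+N_j^4+2N_j^3\le N_j^6$ positions. We use the following observation throughout.

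> If $W$ extends $V_j(X)$, then $V_j(W)=V_j(X)$. Moreover, $R_i(W)=R_i(X)$ for $j_0\le i\le j$, and $\mathrm{err}_i(W)=\mathrm{err}_i(X)$ for $j_0\le i<j$.

**Definition 2.3 (Flexibility).** Let $\Delta$ be a function from positive integers to positive integers. The system $\mathcal S$ is *$(\varepsilon,\Delta)$-flexible* if the following holds. Let $j\ge j_0$ and $0\le k\le H_j$, and let $S$ be a set of at most $H_j$ positions. Let $W_0,\dots,W_k$ extend $\sigma$, and suppose that the sets $W_p\triangle W_0$, for $1\le p\le k$, are pairwise disjoint subsets of $S$. Then there are oracles $X_0,\dots,X_k$ such that:

* **(F1)** each $X_p$ extends $V_j(W_p)$ and agrees with $W_p$ on $S$;
* **(F2)** $\mathrm{err}_i(X_p)\le\varepsilon$ for all $p$ and all $i\ge j$;
* **(F3)** for every $L$, each position in $Z_1\cup\dots\cup Z_L$ lies in at most $\Delta(L)$ of the sets $X_p\triangle X_0$.

Taking $k=0$ and $j=j_0$ shows that $K(\mathcal S,\varepsilon)$ is nonempty for such a system.

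## 3 Oracles from decision trees: a modular approach

A quantum query algorithm has *type* $(T,L,j_1)$ if it makes at most $T$ queries to $Z_1\cup\dots\cup Z_L$, and its circuit may depend arbitrarily on the contents of the zones below $j_1$. Here $T,L\ge1$. The following theorem is proved in Section 5.

**Theorem 3.1 (Simulation theorem).** *Let $\mathcal S$ be $(\varepsilon,\Delta)$-flexible. Let $\mathcal A$ be an algorithm of type $(T,L,j_1)$ that has bounded error on every oracle in $K(\mathcal S,2\varepsilon)$. Then a decision tree of depth $d$ computes the answer of $\mathcal A$ on all of $K(\mathcal S,\varepsilon)$, where*
$$\log(1+d)=O\big(2^{j_0}+2^{j_1}+L^2\log^2(2T\Delta(L))\big).$$

### 3.1 The stage construction

Each application specifies a *scheme*, which has four parts:

* the zones;
* a list of machines $M_1,M_2,\dots$;
* for each $e$, a class of *admissible* families $(g_{e,x})_{x\in\{0,1\}^*}$ of Boolean decision trees;
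* for each *register*, rules $R_j$ for all large $j$. A register is a finite set of indices $e$, each with an admissible family.

We require three properties.

* **(S1)** Adding a member to the register can only enlarge the sets $R_j(X)$.
* **(S2)** For each register there is a $\Delta$ with the following property. For every $\varepsilon>0$, all sufficiently large $j_0$, and every $\sigma$ as in Definition 2.2, the rules form an $(\varepsilon,\Delta)$-flexible system.
* **(S3)** Let $\mathcal S$ be such a system. If $M_e$ has bounded error on all inputs and all oracles in $K(\mathcal S,2\varepsilon)$, then an admissible family computes its answers on $K(\mathcal S,\varepsilon)$.

An oracle *satisfies* a register if, under that register's rules, it has $\mathrm{err}_j\le1/10$ for all large $j$.

**Lemma 3.2.** *For every scheme there is an oracle $X$ that satisfies the empty register and has the following property. If $M_e$ has bounded error on $X$ for all inputs, then $X$ satisfies a register containing $e$ in which $g_{e,x}(X)$ is the answer of $M_e^X(x)$ for every $x$.*

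*Proof.* Put $\varepsilon_e=2^{-e}/10$. We construct systems $\mathcal S_e$, each arising from a register and flexible with error $\varepsilon_e$, so that the nonempty compact sets $C_e=K(\mathcal S_e,2\varepsilon_e)$ decrease. The system $\mathcal S_1$ uses the empty register and exists by (S2).

We first describe how to pass to a new system. Given $W\in K(\mathcal S_e,\delta)$ and $j'>j_0$, *freezing $W$ below $j'$* means using the starting index $j'$ and the partial assignment
$$\sigma'=V_{j'-1}(W)\cup W|_{Z_{j'-1}}.$$
Outside the zones below $j'$, this fixes at most $N_{j_0}^4+2N_{j'-1}^3\le N_{j'}^4$ positions. It extends $\sigma$, and it determines $\mathrm{err}_i$ for $j_0\le i<j'$. Suppose that the new system $\mathcal S'$ uses the same register or a larger one. Then (S1) gives
$$K(\mathcal S',\delta')\subseteq K(\mathcal S_e,\delta)\qquad\text{for every }\delta'\le\delta.\tag{1}$$
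We always choose $j'$ large enough that the new system is flexible with error $\varepsilon_{e+1}$. Note that $2\varepsilon_{e+1}=\varepsilon_e$.

*Case 1: for some $W\in C_e$ and some $x$, the computation $M_e^W(x)$ does not have bounded error.* Keep the register. Freeze $W$ below an index larger than every zone on which this computation depends. By (1), $C_{e+1}\subseteq C_e$. The machine $M_e$ fails to have bounded error on input $x$ throughout $C_{e+1}$.

*Case 2: otherwise.* By (S3), an admissible family computes the answers of $M_e$ on $K(\mathcal S_e,\varepsilon_e)$. Add $e$ with this family to the register, and freeze any $W\in K(\mathcal S_e,\varepsilon_e)$. By (1),
$$C_{e+1}\subseteq K(\mathcal S_e,\varepsilon_e)\subseteq C_e.$$

By compactness there is an $X\in\bigcap_e C_e$. It satisfies the register of every stage, since $2\varepsilon_e\le1/10$. If $M_e$ has bounded error on $X$ for all inputs, then Case 2 occurred at stage $e$. Hence $X\in K(\mathcal S_e,\varepsilon_e)$, where the registered trees are correct. ∎

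### 3.2 Learning without circuit lower bounds

We prove Theorems 1 and 2 together. For Theorem 1, set $\varphi\equiv0$ and omit the next paragraph.

**Space queries.** Let $z=\langle M,x,1^m\rangle$, where $M$ is a deterministic oracle Turing machine. Give the string $0\,1^{h(|z|)}\,0\,z$ the value $1$ exactly when $M$ accepts $x$ within space $m$, relative to the whole oracle. All zone strings will begin with $1$, so there is no overlap. The simulated computation only queries strings of length at most $|z|$. The definition is therefore valid by induction on length, and the value is determined by the zone strings of length at most $|z|$. Item 2 of Theorem 2 holds whatever the contents of the zones.

**Zones.** Put $s_j=\lfloor2^{j/5}\rfloor$ and $q_j=\lceil2^{3j/4}\rceil$. For large $j$, the zone $Z_j$ consists of the strings
$$1^j\,0\,1^n\,0\;E\;x\;r .$$
Here $1\le n\le s_j$, the string $E$ is a list of $q_j$ labelled $n$-bit examples, $x\in\{0,1\}^n$, and $r\in\{0,1\}^{5\cdot2^j}$. We write $(j,n,E,x,r)$ for this position. Its length is in the required range because $q_js_j=o(2^j)$.

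**Machines.** List all machines $M_e$ of size at most $2^{a_en}$ for an integer $a_e$. Put
$$w_e(n)=n+\varphi(2^{a_en}).$$
A family is admissible for $e$ if $g_{e,x}$ has depth $2^{O(w_e(|x|)^4)}$.

**Rules.** For $n\le s_j$, let $\mathcal C_{j,n}(X)$ consist of the following functions on $\{0,1\}^n$:

* $x\mapsto[\,Q^X(x)\text{ accepts with probability at least }1/2\,]$, for each quantum oracle circuit $Q$ of size at most $s_j$;
* $x\mapsto g_{e,x}(X)$, for each registered $e$ with $w_e(n)\le s_j$.

The set $R_j(X)$ contains one test for each $n\le s_j$, each $f\in\mathcal C_{j,n}(X)$, and each distribution $D$ on $\{0,1\}^n$. The test draws $E$ as $q_j$ independent examples from $D$ labelled by $f$. It independently draws $x\sim D$ and a uniform $r$, and outputs
$$\big((j,n,E,x,r),\ f(x)\big).$$
Because of $r$, each position has probability at most $N_j^{-5}$.

Functions of the first kind are determined by the zones below $j$, since $s_j<2^j$. Evaluating all functions of the second kind takes $2^{O(s_j^4)}$ queries, which is at most $N_j^3$ for large $j$. Thus $R_j$ is a rule.

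Property (S1) is immediate, and Lemma 4.3 proves (S2) with $\Delta\equiv1$.

For (S3), consider $M_e$ on an input of length $n$. Put $T=2^{a_en}$ and $L=a_en$, and let $j_1\ge1$ be least with $2^{j_1}>\varphi(T)$. The zones below $j_1$ determine all space queries of length at most $T$. The computation therefore has type $(T,L,j_1)$. Theorem 3.1 gives a tree of depth $2^{O(n^4+\varphi(T))}$, which is admissible.

Let $X$ be the oracle from Lemma 3.2.

**Circuits are learnable.** Given $n$ and $s$, take the least $j$ with $s_j\ge\max(n,s)$ that exceeds a suitable constant. Draw a list $E$ of $q_j$ examples and a uniform $r$. Output the circuit
$$P_{E,r}(x)=X(j,n,E,x,r).$$
This takes time $\mathrm{poly}(n,s)$. The target belongs to $\mathcal C_{j,n}(X)$ for the empty register, which $X$ satisfies. The expected error is therefore at most $1/10$.

**$\mathsf{BQE}$ has small circuits.** Let $M_e^X$ decide a language with bounded error, and let $f$ be its slice at a large length $n$. Take the least $j$ with $s_j\ge w_e(n)$, so that $2^j=O(w_e(n)^5)$. By Lemma 3.2, $f\in\mathcal C_{j,n}(X)$ for a register that $X$ satisfies. Hence, for every distribution $D$, some $P_{E,r}$ differs from $f$ with probability at most $1/10$ under $D$.

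By the minimax theorem, there is a distribution on pairs $(E,r)$ such that $\Pr[P_{E,r}(x)\ne f(x)]\le1/10$ for every $x$. By a Chernoff bound and a union bound over $x$, some majority of $O(n)$ such circuits equals $f$. Each $P_{E,r}$ is a single oracle gate with $O(2^j)$ wires. The total size is $O(n\,w_e(n)^5)=O(w_e(n)^6)$. This proves Theorems 1 and 2. ∎

### 3.3 Collapsing quantum time to probabilistic linear time

We now prove Theorem 3. Call a function *tame* if it is eventually bounded by an iterate of $t$. Since $t(n)\ge n^{\log n}$, every function $2^{(\log n)^c}$ is tame. Tame functions are closed under sums, products and composition. By hypothesis, every tame function is eventually at most $2^n$.

**Zones.** The zone $Z_j$ consists of the strings $1^j\,0\,1^e\,0\,x\,r$ with
$$1\le e\le j,\qquad 2^{j-1}<|x|\le2^j,\qquad r\in\{0,1\}^{5\cdot2^j}.$$
For fixed $e$ and $x$, these strings form a *block* $B_{e,x}$ of size $N_j^5$.

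**Machines.** List all machines of tame size. A family is admissible if its depth is bounded by a tame function of $|x|$.

**Rules.** The set $R_j(X)$ has one test for each block $B_{e,x}\subseteq Z_j$ with $e$ registered. The test outputs a uniform position of $B_{e,x}$, with the label $g_{e,x}(X)$.

For a given register, let $d_j$ be the largest depth of a registered tree $g_{e,x}$ with $|x|\le2^j$, or $0$ if there is none. This is bounded by a tame function of $2^j$, so $d_j\le N_j$ for large $j$. The rule then makes at most $2jN_jd_j\le N_j^3$ queries, as required.

Property (S1) is immediate, and Lemma 4.4 proves (S2) with $\Delta(L)=(1+d_L)^L$.

For (S3), let $T=T(n)\ge2$ be a tame bound on the size of $M_e$, and put $L=\lceil\log T\rceil$. The computation has type $(T,L,1)$. The quantity $u=T+d_L$ is a tame function of $n$. We have $L=O(\log u)$ and $\log\Delta(L)=O(\log^2u)$. Theorem 3.1 gives trees of depth $2^{O(\log^6u)}$, which is tame.

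Let $X$ be the oracle from Lemma 3.2, and let $M_e^X$ decide a language with bounded error. For all sufficiently long $x$, at least $9/10$ of the positions in $B_{e,x}$ hold the answer of $M_e^X(x)$. These positions have length $O(|x|)$, and a probabilistic Turing machine can write down a uniformly random one in linear time. It queries this position and outputs the result. The finitely many short inputs are handled by a table.

This proves the inclusion. The simulation also has uniform quantum circuits of size $O(n)$, which gives the stated equalities. ∎

## 4 Technical tools

### 4.1 Comparing many oracles

**Lemma 4.1.** *Let $k=64T^2\Delta$. Suppose that a $T$-query quantum algorithm has bounded error on $X_0,\dots,X_k$. Suppose also that each position it can query lies in at most $\Delta$ of the sets $X_p\triangle X_0$. Then for some $p\ge1$, its answers on $X_p$ and $X_0$ are equal.*

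*Proof.* Take the weights of Lemma 2.1 at $X_0$. The weights of the $k$ difference sets sum to at most $T\Delta$, so one of these sets has weight at most $T\Delta/k$. The corresponding acceptance probabilities differ by at most $2T\sqrt{\Delta/k}=1/4$. Different answers would require a difference of at least $1/3$. ∎

### 4.2 A repair procedure

Both flexibility proofs use the following procedure. Let $j$, $S$ and $W_0,\dots,W_k$ be as in Definition 2.3. Start with $X_p=W_p$ for all $p$. For $i=j,j+1,\dots$, do the following.

1. Let $G_i$ consist of the domain of $\sigma$, the set $S$, and all positions queried by $R_{j_0},\dots,R_i$ on any of the current oracles $X_0,\dots,X_k$.
2. For each $p$, choose a *filling* $u_p:Z_i\to\{0,1\}$.
3. For each $p$, overwrite $X_p$ by $u_p$ on $Z_i\setminus G_i$.

Each zone is overwritten at most once, so the procedure defines limit oracles $X_p$.

**Lemma 4.2.** *The limit oracles have the following properties.*

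1. *Condition (F1) holds.*
2. *For $i\ge j$, the path of $R_i$ on the final $X_p$ is its path at the start of step $i$. Every position of $G_i$ in zone $i$ or above keeps its value from $W_p$.*
3. *If $u_p$ has error at most $\eta$ on every test in $R_i(X_p)$, then $\mathrm{err}_i(X_p)\le\eta+6/N_i$.*

*Proof.* Step $i$ changes no position in $G_i$, so it preserves the paths that define $G_i$. Hence $G_i\subseteq G_{i+1}$, and these paths are preserved forever. Earlier steps changed only zones below $i$. This proves item 2. Item 1 follows because the zones below $j$ and the positions in $G_j$ never change.

For item 3, note that the free queries of $R_{j_0},\dots,R_i$ all lie below zone $i$. Since $k\le H_j\le N_i$,
$$|G_i\cap Z_i|\le N_{j_0}^4+H_j+(k+1)\cdot2N_i^3\le6N_i^4 .$$
A test gives this set probability at most $6/N_i$. On the rest of $Z_i$, the oracle $X_p$ equals $u_p$. ∎

### 4.3 Flexibility of the learning rules

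**Lemma 4.3.** *The scheme of Section 3.2 satisfies (S2) with $\Delta\equiv1$.*

*Proof.* We use one filling for all $k+1$ oracles. At step $i$, for each $n\le s_i$, put
$$\mathcal U_n=\bigcup_{p=0}^k\mathcal C_{i,n}(X_p).$$
There are $2^{O(s_i\log s_i)}$ circuits of size at most $s_i$, the register is finite, and $k\le H_i$. Hence $\log|\mathcal U_n|=O(2^{i/2})$.

For a list $E$, let $f_E$ be the first function in $\mathcal U_n$ consistent with $E$, or the zero function if there is none. Fill position $(i,n,E,x,r)$ with $f_E(x)$.

Fix $f\in\mathcal U_n$ and a distribution $D$, and put $\delta=2^{-i/8}$. A function whose distance from $f$ under $D$ exceeds $\delta$ is consistent with $q_i$ random examples with probability at most $\exp(-\delta q_i)$. The filling's error on the corresponding test is therefore at most
$$\delta+|\mathcal U_n|\exp(-\delta q_i)\le2^{-i/8}+2^{O(2^{i/2})}\exp(-2^{5i/8}).$$
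This tends to zero at a rate that depends only on the register. Lemma 4.2 gives (F1), and gives (F2) once $j_0$ is large.

All oracles receive the same filling on the same positions. Hence $X_p\triangle X_0\subseteq W_p\triangle W_0$. These sets are pairwise disjoint, which gives (F3). ∎

### 4.4 Flexibility of the encoding rules

**Lemma 4.4.** *The scheme of Section 3.3 satisfies (S2) with $\Delta(L)=(1+d_L)^L$.*

*Proof.* At step $i$, let $u_p$ have the constant value $g_{e,x}(X_p)$ on each block $B_{e,x}\subseteq Z_i$ with $e$ registered, and the value $0$ elsewhere. This filling has error zero on all tests in $R_i(X_p)$. Lemma 4.2 gives (F1), and gives (F2) once $6/N_{j_0}\le\varepsilon$.

Define the *load* of a position to be the number of sets $X_p\triangle X_0$ that contain it, for the final oracles. A position that keeps its original value in every oracle has load at most $1$. Fix $L$. We show by induction on $i\le L$ that every position $y\in Z_i$ has load at most $(1+d_L)^i$.

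If $i<j$ or $y\in G_i$, the load is at most $1$. Otherwise $y$ is overwritten. If its block is unregistered, its load is $0$.

It remains to consider an overwritten $y\in B_{e,x}$ with $e$ registered. If $X_p(y)\ne X_0(y)$, then $g_{e,x}(X_p)\ne g_{e,x}(X_0)$. So $X_p$ and $X_0$ differ at one of the at most $d_L$ positions that $g_{e,x}$ queries on $X_0$. All these positions belong to $G_i$. Those below zone $i$ have load at most $(1+d_L)^{i-1}$ by induction. The others keep their original values by Lemma 4.2, so they have load at most $1$. The load of $y$ is thus at most $d_L(1+d_L)^{i-1}$. This completes the induction and proves (F3). ∎

## 5 Decision trees for quantum algorithms on flexible systems

We now prove Theorem 3.1. Put
$$k=64T^2\Delta(L),\qquad H=(3k^2)^{L+1}.$$
Let $j_*$ be the least $j\ge\max(j_0,j_1)$ with $H_j\ge H$. Then
$$2^{j_*}\le\max\big(2^{j_0},\,2^{j_1},\,2\log^2H\big).\tag{2}$$

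For $j\ge j_*$, let $K_j$ be the set of oracles that extend $\sigma$ and satisfy
$$\mathrm{err}_i\le2\varepsilon\quad(j_0\le i<j),\qquad\qquad\mathrm{err}_i\le\varepsilon\quad(i\ge j).$$
Thus $K(\mathcal S,\varepsilon)\subseteq K_j\subseteq K_{j+1}\subseteq K(\mathcal S,2\varepsilon)$. The algorithm has an answer $\mathcal A(X)$ on every oracle $X$ in these sets.

A set $S$ of positions is a *$j$-certificate* for $X\in K_j$ if $\mathcal A(X')=\mathcal A(X)$ for every $X'\in K_j$ that extends $V_j(X)$ and agrees with $X$ on $S$.

**Lemma 5.1.** *For every $j\ge j_*$, each $X\in K_j$ has a $j$-certificate of size at most*
$$c_j=(3k^2)^{\max(0,\,L+1-j)}-1.$$

We first deduce the theorem from this lemma.

*Proof of Theorem 3.1.* The tree begins by reading the view $V=V_{j_*}(X)$, using at most $N_{j_*}^6$ queries. Put $c=c_{j_*}$. For each $X'\in K_{j_*}$ extending $V$, choose a $j_*$-certificate $S$ of size at most $c$. Call the partial assignment $X'|_S$ a *$b$-pattern*, where $b=\mathcal A(X')$.

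We claim that every $0$-pattern conflicts with every $1$-pattern at some position. Otherwise, some oracle $W$ extends $V$ and both patterns. Apply flexibility at index $j_*$ to the single oracle $W$, preserving the at most $2c\le H$ positions of the two patterns. The resulting oracle extends $V$ and both patterns, and it lies in $K_{j_*}$. It would have both answers, which is impossible.

The tree now repeats the following step $c$ times. If some $1$-pattern is consistent with all answers so far, it chooses one and queries all its positions. At the end, it outputs $1$ exactly when a consistent $1$-pattern remains.

Let $X\in K_{j_*}$. If $\mathcal A(X)=1$, then the pattern of $X$ remains consistent, and the tree outputs $1$. Suppose that $\mathcal A(X)=0$. Each chosen $1$-pattern conflicts with the $0$-pattern of $X$ at a position not yet queried, so each round reveals a new position of that $0$-pattern. After at most $c$ rounds no consistent $1$-pattern remains, and the tree outputs $0$.

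The tree is therefore correct on $K_{j_*}\supseteq K(\mathcal S,\varepsilon)$. Its depth is at most $N_{j_*}^6+H^2$. The stated bound follows from (2) and $\log H=O(L\log(2T\Delta(L)))$. ∎

*Proof of Lemma 5.1.* If $j>L$, the view $V_j(X)$ determines the whole computation, so the empty set is a certificate. We proceed by downward induction. Let $j_*\le j\le L$, assume the lemma for $j+1$, and write $c=c_{j+1}$. Fix $X\in K_j$, and put $b=\mathcal A(X)$.

Call an oracle $W$ *compatible* if it extends $V_j(X)$ and $\mathrm{err}_j(W)\le2\varepsilon$. Nothing is required of its errors in higher zones.

**Claim 5.2.** *Let $W_0,\dots,W_k$ be compatible. Suppose that the sets $W_p\triangle W_0$, for $p\ge1$, are pairwise disjoint subsets of a set $S$ with $|S|\le H$. Then there are $X_0,\dots,X_k\in K_{j+1}$ such that each $X_p$ extends $V_{j+1}(W_p)$ and agrees with $W_p$ on $S$. Moreover, $\mathcal A(X_p)=\mathcal A(X_0)$ for some $p\ge1$.*

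*Proof.* Apply flexibility at index $j+1$. This is permitted because $k\le H\le H_{j+1}$. The view $V_{j+1}(W_p)$ determines the errors in the zones up to $j$, and these are at most $2\varepsilon$ by compatibility. Together with (F2), this gives $X_p\in K_{j+1}$.

All the $X_p$ agree with $X$ below zone $j$, and $j\ge j_1$. So $\mathcal A$ runs the same query circuit on all of them. The last assertion follows from (F3) and Lemma 4.1. ∎

A *witness* is a pair $(Y,P)$ of finite sets of positions, with $|P|\le c$, such that $W=X\oplus Y$ has two properties:

* $W$ is compatible;
* every oracle in $K_{j+1}$ that extends $V_{j+1}(W)$ and agrees with $W$ on $P$ has answer $1-b$.

Thus a witness records a way to change the answer without counting the repairs that it requires in higher zones.

**Claim 5.3.** *Suppose that $|S|\le c_j$ and that $S$ is not a $j$-certificate for $X$. Then there is a witness $(Y,P)$ with $Y\cap S=\emptyset$ and $|Y|<k(c+1)$.*

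*Proof.* Choose $X'\in K_j$ that extends $V_j(X)$, agrees with $X$ on $S$, and has answer $1-b$. Call a finite set $Y$ *allowed* if it avoids both $S$ and the domain of $V_j(X)$, and
$$Y\cap Z_j\subseteq X\triangle X'.$$
Subsets of allowed sets are allowed.

If $Y$ is allowed, then $X\oplus Y$ is compatible. Indeed, the oracles $X$, $X'$ and $X\oplus Y$ have the same tests in zone $j$. At each position of $Z_j$, the oracle $X\oplus Y$ agrees with $X$ or with $X'$. Hence
$$\mathrm{err}_j(X\oplus Y)\le\mathrm{err}_j(X)+\mathrm{err}_j(X')\le2\varepsilon.$$

A witness with $Y$ allowed exists. Since $X'\in K_{j+1}$, it has a $(j+1)$-certificate $P$ of size at most $c$. Take $Y$ to be the set of positions in $P\cup\mathrm{dom}\,V_{j+1}(X')$ where $X$ and $X'$ differ.

Among witnesses with $Y$ allowed, choose $(Y,P)$ with $|Y|$ minimum. Suppose that $|Y|\ge k(c+1)$. Choose pairwise disjoint sets $D_1,\dots,D_k\subseteq Y$, each of size $c+1$, and put
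$$W_0=X\oplus Y,\qquad W_p=X\oplus(Y\setminus D_p)\quad(1\le p\le k).$$
These oracles are compatible. Apply Claim 5.2 with the set $S\cup P\cup D_1\cup\dots\cup D_k$, whose size is at most $c_j+c+k(c+1)\le H$. Since $(Y,P)$ is a witness, $\mathcal A(X_0)=1-b$. Therefore $\mathcal A(X_p)=1-b$ for some $p\ge1$.

By induction, $X_p$ has a $(j+1)$-certificate $P'$ of size at most $c$. Obtain $W'$ from $W_p$ by copying the values of $X_p$ on $P'$, and put $Y'=X\triangle W'$. The oracles $X_p$ and $W_p$ already agree on $S$ and on the domain of $V_{j+1}(W_p)$. This domain contains $Z_j$ and the domain of $V_j(X)$. Hence $Y'$ is allowed, and $V_{j+1}(W')=V_{j+1}(X_p)$. It follows that $(Y',P')$ is a witness. But
$$|Y'|\le|Y|-(c+1)+c<|Y|,$$
contradicting minimality. ∎

We can now finish the induction. Let $S_0$ be a $(j+1)$-certificate for $X$ of size at most $c$. For $p=1,\dots,k$, do the following. If $S_{p-1}$ is a $j$-certificate for $X$, stop. Otherwise, use Claim 5.3 to obtain a witness $(Y_p,P_p)$ with $Y_p\cap S_{p-1}=\emptyset$, and put
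$$S_p=S_{p-1}\cup Y_p\cup P_p.$$
Throughout this process,
$$|S_p|\le c+k\big(k(c+1)+c\big)\le3k^2(c+1)-1=c_j.$$
So Claim 5.3 is applicable at each step, and it suffices to show that the process stops.

Suppose that it produces all $k$ witnesses. The sets $Y_1,\dots,Y_k$ are pairwise disjoint subsets of $S_k$. Apply Claim 5.2 to $W_0=X$ and $W_p=X\oplus Y_p$, with the set $S_k$.

The oracle $X_0$ extends $V_{j+1}(X)$ and agrees with $X$ on $S_0$, so its answer is $b$. For every $p\ge1$, the oracle $X_p$ extends $V_{j+1}(W_p)$ and agrees with $W_p$ on $P_p$, so its answer is $1-b$. This contradicts the last assertion of Claim 5.2, and the lemma follows. ∎
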